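# Diminishing returns in staffing under mixed Poisson arrivals, and the arithmetic of service times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical queueing models each additional server helps less than the previous one. We ask whether this persists in the infinite-server model of Heemskerk, Kuhn and Mandjes, where a light-tailed arrival rate of order $N$ is redrawn independently $n=N^\alpha$ times in the interval $[0,1]$. We take $0<\alpha<1$, and consider staffing levels $Na$ above the mean load that can be reached by exponentially twisting the rates. The gain from an extra server is a point probability of the number of customers.

In the first part we prove that, for large $N$, returns diminish and the saddlepoint approximation of the gain is asymptotically exact whenever $\alpha>\frac12$. If the service-time distribution has an absolutely continuous component in $(0,1)$, then $\alpha>\frac14$ suffices. Both constants are sharp. For exponential or Pareto service times every $\alpha>0$ suffices.

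The second part concerns discrete rates. If the rate takes finitely many values and the service-time distribution function is piecewise smooth, then these properties hold for every $\alpha$ exactly when that function is *not* piecewise polynomial on $[0,1]$. For $r+1$ values, and a complementary distribution function whose nonzero pieces have degrees $d_p$, put $\kappa=\sum_p(d_p+1)^2$. If $\alpha<1/(r\kappa+1)$, nearly all servers yield a vanishing fraction of their predicted gain. This threshold is sharp for almost all parameters. For two-valued rates, $\max_p d_p\ge1$, $\kappa\ge5$ and almost all coefficients, there is an intermediate range $1/(\kappa+1)<\alpha<1/(\kappa-1)$. There, returns diminish for a set of $n$ of density one, but fail to do so for infinitely many $n$.

## 1. Introduction

Staffing decisions are often made at the margin: servers are added until the next one is no longer worth its cost. This is justified when returns diminish, as they do for the Erlang loss probability [17] and for the mean delay in the M/M/$c$ queue [8]. Those results assume Poisson arrivals, whereas measured arrival streams tend to be overdispersed.

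A tractable overdispersed model was proposed in [13]. The interval $[0,1]$ is divided into $n=N^\alpha$ slots, with arrival rates $NX_1,\dots,NX_n$, where the $X_i$ are i.i.d. copies of a random variable $X\ge0$. Heemskerk, Kuhn and Mandjes [12] developed rare-event staffing rules for this model, and found numerically that more variable service times can lower the number of servers needed. We ask whether returns diminish in their setting. Two quantities are involved.

1\. *Number of customers in an infinite-server queue.* Suppose the system starts empty, and the service times are i.i.d. with distribution function $F=1-\overline F$. Number the slots backwards from time 1. The number of customers present at time 1 is then

$$S_N=\mathrm{Pois}(bW),\qquad b:=\frac Nn,\qquad W:=\sum_{i=1}^n\omega_iX_i,\qquad \omega_i:=n\int_{(i-1)/n}^{i/n}\overline F(x)\,dx .$$

With $s$ servers, $Q_N(s):=\mathbb P(S_N\ge s)$ serves as a proxy for the delay probability. Server number $s+1$ lowers it by

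$$q_N(s):=\mathbb P(S_N=s).$$

Returns thus diminish precisely where $q_N$ decreases. (In [12] the argument of these functions is $a=s/N$.)

2\. *Number of arrivals.* If no customer leaves before time 1, all $\omega_i$ equal 1 and $S_N$ counts the arrivals. We then write $p_N$ for $q_N$.

The staffing examples in [12] use Poisson and two-valued $X$. For such discrete rates, $q_N$ is a mixture of Poisson peaks of width of order $\sqrt N$, centered at the possible values of $bW$. If the peaks merge, $q_N$ decreases and follows its saddlepoint approximation, and we call it *regular*. If they stay apart, most servers bring almost no gain, and we call $q_N$ *ragged*. Precise definitions follow in Section 2. Which of the two occurs depends on the algebraic form of $\overline F$.

We now review what is known. In [12] the exact asymptotics of $q_N$ are given for $\alpha=1$, and those of $p_N$ for gamma rates and all $\alpha$. A formula for $p_N$ with general non-lattice rates and small $\alpha$ is stated in [12, Remark 4]; we will see that it needs an additional assumption. Heemskerk and Mandjes [14, 15] later obtained exact *tail* asymptotics in the fast and slow regimes. They replace the slots by a Lévy process, so the weights $\omega_i$ do not appear. Point probabilities are discussed in [15] for the fast regime.

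Holgate [16] proved that a Poisson mixture with a unimodal mixing density is unimodal, while discrete mixing laws can produce many modes [2]. The role of Diophantine approximation in limit theorems for i.i.d. sums is well established [1, 3, 5, 7], and smoothed lattice sums are treated in [4]. Our result for $p_N$ adapts these ideas. The main contribution is the dependence on the service times, which to our knowledge has not been studied.

The paper is arranged as follows. Section 2 gives one criterion for regularity and one for raggedness. Section 3 derives a sufficient condition for regularity for general $X$ and $F$. When all exponential moments of $X$ are finite, this condition is shown to be sharp for $p_N$. Section 4 treats piecewise polynomial $\overline F$ with finitely valued or lattice rates, where the thresholds $1/(r\kappa+1)$ and $1/(\kappa-1)$ arise. Section 5 applies the results to standard service-time distributions.

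## 2. Asymptotics of $q_N(s)$: two criteria

Throughout, $0<\alpha<1$, the integer $n$ tends to infinity, and $N=n^{1/\alpha}$. We assume that $\overline F(0)>0$, that $X\ge0$ is not constant, and that $M_X(\tau):=\mathbb Ee^{\tau X}$ satisfies

$$\bar\tau:=\sup\{\tau:M_X(\tau)<\infty\}>0.$$

Put $\Lambda_X:=\log M_X$. The function

$$A(\tau):=\int_0^1\overline F(x)\,\Lambda_X'\big(\tau\overline F(x)\big)\,dx$$

is continuous and strictly increasing. We write $J$ for an arbitrary compact interval of positive length in $\{A(\tau):0<\tau<\bar\tau\}$, and consider levels $s\in NJ$. If $\bar\tau=\infty$, then $J$ may lie anywhere strictly between $\mathbb EX\int_0^1\overline F$ and $\operatorname{ess\,sup}X\int_0^1\overline F$. This corresponds to Case I of [12].

The positive constants $c,C$ may change from line to line, but do not depend on $n$ or $s$. The distance from $x$ to the nearest integer is $\|x\|$.

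The cumulant generating function of $S_N$ is $K_N(\vartheta)=\sum_i\Lambda_X(b\omega_i(e^\vartheta-1))$. Let $\vartheta$ solve $K_N'(\vartheta)=s$, let $\sigma^2:=K_N''(\vartheta)$, and define the saddlepoint approximation

$$\widetilde q_N(s):=\frac{e^{K_N(\vartheta)-\vartheta s}}{\sqrt{2\pi}\,\sigma}.$$

With $\tau:=b(e^\vartheta-1)$ and $b':=b+\tau$, we have

$$s=b'\sum_i\omega_i\Lambda_X'(\tau\omega_i),\qquad \sigma^2=s+b'^2\sum_i\omega_i^2\Lambda_X''(\tau\omega_i).\tag{1}$$

The first right-hand side, divided by $N$, increases in $\tau$ and converges to $A(\tau)$. Fix $0<\tau_1<\tau_2<\bar\tau$ with $J\subset(A(\tau_1),A(\tau_2))$. For large $n$ and all real $s\in NJ$, the solution therefore exists and satisfies

$$\tau_1\le\tau\le\tau_2,\qquad \vartheta\asymp 1/b,\qquad \sigma\asymp b\sqrt n.\tag{2}$$

As in [12], we use the twisted measure $d\mathbb Q=e^{\vartheta S_N-K_N(\vartheta)}d\mathbb P$. Under $\mathbb Q$ the $X_i$ are independent, $X_i$ is twisted by $\tau\omega_i$, and $S_N=\mathrm{Pois}(b'W)$ has mean $s$ and variance $\sigma^2$. For every integer $s'$,

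$$q_N(s')=e^{K_N(\vartheta)-\vartheta s'}\,\mathbb Q(S_N=s').\tag{3}$$

Let $\mathscr N$ be an infinite set of integers. In the following definitions $n\to\infty$ in $\mathscr N$, and the properties are required for every $J$.

- We call $q_N$ *regular along* $\mathscr N$ if $q_N(s)/\widetilde q_N(s)\to1$ uniformly over the integers $s\in NJ$, and eventually $q_N(s+1)<q_N(s)$ for all these $s$.
- We call $q_N$ *ragged along* $\mathscr N$ if, for each $\delta>0$, only $o(N)$ integers $s\in NJ$ satisfy $q_N(s)>\delta\,\widetilde q_N(s)$, and moreover
$$\max\{q_N(s')/q_N(s):\ s<s',\ s,s'\in NJ\cap\mathbb Z\}\to\infty .$$

If $\mathscr N$ is not mentioned, it is all of $\mathbb N$.

Both criteria are expressed through

$$\rho(t):=\big(1-|\mathbb Ee^{2\pi\mathrm itX}|^2\big)^{1/2}=\Big(\tfrac12\mathbb E\big|1-e^{2\pi \mathrm it(X-X')}\big|^2\Big)^{1/2},\qquad R_n(t):=\sum_{i=1}^n\rho(t\omega_i)^2,$$

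where $X'$ is an independent copy of $X$. The function $\rho$ is even and continuous, and it is subadditive by Minkowski's inequality. It has a zero other than 0 exactly when $X$ is lattice. Since $0<\operatorname{Var}X<\infty$, we can fix $t_0>0$ such that $\rho(t)\ge c|t|$ for $|t|\le t_0$.

*Remark 1.* Suppose that $\alpha<\frac12$ and $\overline F$ is continuous on $[0,1]$. Write $a=s/N=A(\tau_a)$. Then

$$\widetilde q_N(s)\sim\frac{N^{\alpha/2-1}}{\sqrt{2\pi A'(\tau_a)}}\exp\Big(-N^\alpha\Big(\tau_aa-\int_0^1\Lambda_X\big(\tau_a\overline F(x)\big)dx\Big)\Big).\tag{4}$$

Indeed, $K_N(\vartheta)-\vartheta s$ is the minimum over $[\tau_1,\tau_2]$ of $\sum_i\Lambda_X(\tau\omega_i)-nab\log(1+\tau/b)$. Replacing $b\log(1+\tau/b)$ by $\tau$ costs $O(n/b)=o(1)$. Replacing the sum by $n\int_0^1\Lambda_X(\tau\overline F)$ costs at most $C$ times the sum of the squared oscillations of $\overline F$ over the slots, which is also $o(1)$. The prefactor follows from (1). For $\overline F\equiv1$, (4) is the expression in [12, Remark 4]. ◇

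### 2.1. Regular regime

The Poisson noise suppresses all frequencies of $W$ above

$$T_N:=\frac{\sqrt N}{n}\log n=n^{1/(2\alpha)-1}\log n,$$

so only the lower frequencies have to be controlled.

**Proposition 2.1.** *Suppose that, for all large $n\in\mathscr N$, we have $R_n(t)\ge\log^2n$ whenever $t_0\le t\le T_N$. Then $q_N$ is regular along $\mathscr N$.*

*Proof.* Let $\phi(u):=\mathbb E_{\mathbb Q}e^{\mathrm iu(S_N-s)}$ for $|u|\le\pi$. With $v:=b'(1-\cos u)$ and $t:=b'\sin u/(2\pi)$,

$$|\phi(u)|=\prod_i\big|\mathbb E_{\mathbb Q}e^{(-v+2\pi \mathrm it)\omega_iX_i}\big|.$$

First let $|u|\ge N^{-1/2}\log n$, so that $v\ge c\,n^{-1}\log^2n$. Twisting makes $X_i$ stochastically larger, and $z\mapsto1-\mathbb Ee^{-zX}$ is concave and increasing. The $i$th factor is therefore at most

$$\mathbb Ee^{-v\omega_iX}\le1-c\,\omega_i\min\{v,1\}.$$

As $\sum_i\omega_i=n\int_0^1\overline F$, this gives $|\phi(u)|\le e^{-c\log^2n}$.

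Next let $|u|<N^{-1/2}\log n$. For large $n$ we then have $v\le\tau_1$ and $cb|u|\le|t|\le T_N$. The square of the $i$th factor is

$$M_X(\tau\omega_i)^{-2}\,\mathbb E\big[e^{(\tau-v)\omega_i(X+X')}\cos\big(2\pi t\omega_i(X-X')\big)\big]\le1-M_X(\tau_2)^{-2}\rho(t\omega_i)^2,$$

as is seen by writing $\cos=1-(1-\cos)$. Hence $|\phi(u)|\le e^{-cR_n(t)}$. For $|t|\le t_0$ we have $R_n(t)\ge cnt^2\ge c\sigma^2u^2$, and for larger $|t|$ the hypothesis applies. Altogether,

$$|\phi(u)|\le e^{-c\sigma^2u^2}+e^{-c\log^2n},\qquad |u|\le\pi.\tag{5}$$

Now take $u=x/\sigma$ with $x$ fixed. Then $z:=b'(e^{\mathrm iu}-1)=O(n^{-1/2})$. Since $\Lambda_X$ is analytic in a complex neighborhood of $[0,\tau_2]$, Taylor's formula and (1) give

$$\begin{aligned}\log\phi(u)&=\sum_i\big(\Lambda_X((\tau+z)\omega_i)-\Lambda_X(\tau\omega_i)\big)-\mathrm ius\\&=s(e^{\mathrm iu}-1-\mathrm iu)+\tfrac12(\sigma^2-s)(e^{\mathrm iu}-1)^2+O(n^{-1/2})\to-\tfrac12x^2,\end{aligned}$$

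uniformly in $s$. Because $\sigma$ grows polynomially in $n$, Fourier inversion and (5) yield $\sqrt{2\pi}\,\sigma\,\mathbb Q(S_N=s)\to1$. By (3), this says $q_N(s)\sim\widetilde q_N(s)$. They also yield

$$|\mathbb Q(S_N=s+1)-\mathbb Q(S_N=s)|\le\int_{-\pi}^\pi|u\,\phi(u)|\,du=O(\sigma^{-2}).$$

Thus $q_N(s+1)/q_N(s)=e^{-\vartheta}(1+O(1/\sigma))$. This is eventually less than 1, since $\vartheta\sigma\asymp\sqrt n$ by (2). ∎

### 2.2. Ragged regime

Conversely, a single frequency at which all slots resonate makes $q_N$ ragged, provided it survives the Poisson noise.

**Proposition 2.2.** *Let $\bar\tau=\infty$. Suppose there are $\eta>0$ and numbers $t_n\ge c$, $n\in\mathscr N$, such that $t_n=o(\sqrt N/n)$ and*

$$\rho(t_n\omega_i)\le Cn^{-1/2-\eta},\qquad i=1,\dots,n.$$

*Then $q_N$ is ragged along $\mathscr N$. If $X$ is discrete, a bounded number of indices $i$ may be exempted from the inequality.*

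*Proof.* Fix $s\in NJ$ and the associated measure $\mathbb Q$. All estimates below are uniform in $s$. For an index that is not exempted, Hölder's inequality gives, with $\varepsilon>0$ small enough,

$$1-|\mathbb E_{\mathbb Q}e^{2\pi\mathrm it_n\omega_iX_i}|^2\le\mathbb E\big[e^{\tau_2(X+X')}\big(1-\cos(2\pi t_n\omega_i(X-X'))\big)\big]\le C\rho(t_n\omega_i)^{2-\varepsilon}=o(1/n).$$

Let $W'$ be the part of $W$ coming from these indices. Then $|\mathbb E_{\mathbb Q}e^{2\pi\mathrm it_nW'}|\to1$, so $\mathbb E_{\mathbb Q}\|t_nW'-z_n\|^2\to0$ for suitable reals $z_n$. In addition,

$$\mathbb E_{\mathbb Q}(t_nS_N/b'-t_nW)^2=t_n^2s/b'^2\to0 .$$

The twisted laws of the $X_i$ have density at most $e^{\tau_2x}$ with respect to the law of $X$. Hence, outside an event of arbitrarily small $\mathbb Q$-probability, the exempted $X_i$ lie in a fixed finite set.

Consequently, there is a sequence $\varepsilon_n\to0$ with the following property. For each $\zeta>0$ there is a set $Z$ of at most $C_\zeta$ reals such that

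$$G:=\{s'\in\mathbb Z:\ \min_{z\in Z}\|t_ns'/b'-z\|\le\varepsilon_n\}$$

satisfies $\mathbb Q(S_N\notin G)\le\zeta+o(1)$. Call $\lceil b\rceil$ consecutive integers a *block*. Since $t_n\ge c$, a block contains at most $CC_\zeta(\varepsilon_nb+t_n)=o(b)$ points of $G$. Letting $\zeta\downarrow0$ slowly, we obtain sets $G$ for which

$$\mathbb Q(S_N\notin G)\to0,\qquad\text{and every block contains }o(b)\text{ points of }G.\tag{6}$$

By (2), the Legendre transform of $K_N$ has second derivative of order $\sigma^{-2}$ on $NJ$. For integers $s'\in NJ$ with $|s'-s|\le\sigma$, identity (3) therefore gives

$$q_N(s')/\widetilde q_N(s')\le C\sigma\,\mathbb Q(S_N=s').$$

Among these $s'$, only $o(\sigma)$ lie in $G$. Of the others, at most $C\sigma\,\mathbb Q(S_N\notin G)/\delta=o(\sigma)$ have ratio larger than $\delta$. Covering $NJ$ by $O(\sqrt n)$ such windows proves the first property.

For the second property, take $s$ at the center of $NJ$, and let $H$ be the maximum in the definition of raggedness. Cover $[s-2\sigma,s+2\sigma]$ by consecutive blocks $B_1,B_2,\dots$, and let $B_0$ precede $B_1$. All these blocks lie in $NJ$. Since $\vartheta b\le C$, (3) shows that

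$$\mathbb Q(S_N=s'')\le CH\,\mathbb Q(S_N=s'),\qquad s'\in B_{j-1},\ s''\in B_j.$$

Average over $s'$, sum over $s''\in G\cap B_j$, and then sum over $j$. Chebyshev's inequality and (6) give $\frac34-o(1)\le o(1)\,H$. Thus $H\to\infty$. ∎

## 3. Asymptotics of $q_N(s)$: general rates and service times

We measure how close $X$ is to being lattice by

$$\beta:=\limsup_{t\to\infty}\frac{\log(1/\rho(t))}{\log t}\in[0,\infty].$$

Finiteness of $\beta$ is the Diophantine, or weak Cramér, condition of [5, 1]. We have $\beta=0$ if $X$ has a density, and $\beta=\infty$ if $X$ is lattice. We use the conventions $1/0=\infty$ and $1/\infty=0$.

We say that $\overline F$ *has order* $m$ if, for all $x$ in a subset of $(0,1)$ of positive measure,

$$\overline F(x+u)=\sum_{j=0}^mc_j(x)u^j+o(|u|^m)\quad\text{as }u\to0,\qquad c_m(x)\ne0.\tag{7}$$

A function may have several orders.

- Every $\overline F$ has order 0.
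- If $F$ has a nonzero absolutely continuous component in $(0,1)$, then $\overline F$ has order 1, by Lebesgue's differentiation theorem.
- If $\overline F$ is $C^\infty$ on some subinterval of $(0,1)$ and is not a polynomial there, then it has every order.

### 3.1. Smoothing by the service times

Suppose that $\overline F$ has order $m$ and that $1/\alpha<2+2m+1/\beta$. We verify the hypothesis of Prop. 2.1 by taking differences of the weights. This device goes back to Weyl, and is used for a related purpose in [6]. For an integer $h\ge1$, put

$$\Delta_h^m\omega_i:=\sum_{j=0}^m(-1)^{m-j}\binom mj\omega_{i+jh}.$$

Subadditivity of $\rho$ and Minkowski's inequality give

$$\sum_{i\le n-mh}\rho(t\Delta_h^m\omega_i)^2\le4^mR_n(t).\tag{8}$$

Let $x$ satisfy (7), and let $i=\lceil nx\rceil$. The slots entering $\Delta_h^m\omega_i$ lie within distance $(m+1)h/n$ of $x$. Hence $(n/h)^m\Delta_h^m\omega_i\to m!\,c_m(x)$ as $h/n\to0$. So there is an integer $B\ge1$, depending on $x$, such that whenever $h/n\le1/B$,

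$$i+mh\le n,\qquad B^{-1}(h/n)^m\le|\Delta_h^m\omega_i|\le B\,(h/n)^m.\tag{9}$$

By countable additivity, one value of $B$ works for a set of $x$ of positive measure. That set meets at least $cn$ slots. Therefore (9) holds for at least $cn$ indices $i$ whenever $h/n\le1/B$. Put $c_*:=t_0B^{-m}$, and distinguish two ranges of $t\in[t_0,T_N]$.

*Case I: $t<c_*n^m$.* Here necessarily $m\ge1$. Choose $h=\lfloor n(c_*/t)^{1/m}\rfloor$, so that $1\le h\le n/B$. For the indices satisfying (9),

$$2^{-m}c_*/B\le|t\Delta_h^m\omega_i|\le t_0 .$$

On this interval $\rho\ge c$, so (8) gives $R_n(t)\ge cn$.

*Case II: $t\ge c_*n^m$.* If $\beta=\infty$, then $T_N=o(n^m)$, and this range is eventually empty. Otherwise choose $\beta'>\beta$ and $\varepsilon\in(0,1)$ such that $T_N\le n^{m+(1-\varepsilon)/(2\beta')}$ for large $n$. As $X$ is non-lattice, $\rho(z)\ge cz^{-\beta'}$ for all $z\ge c_*/B$. Take $h=1$. For the indices satisfying (9),

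$$c_*/B\le|t\Delta_1^m\omega_i|\le Bn^{(1-\varepsilon)/(2\beta')}.$$

Hence (8) gives $R_n(t)\ge cn\cdot n^{-(1-\varepsilon)}=cn^\varepsilon$.

In both cases $R_n(t)\ge\log^2n$ for large $n$. This proves the following.

**Proposition 3.1.** *If $\overline F$ has order $m$, then $q_N$ is regular for*

$$\alpha>\frac1{2+2m+1/\beta}.$$

*In particular, $q_N$ is regular in each of these cases:*

- *$\alpha>\frac12$;*
- *$\alpha>\frac14$, and $F$ has a nonzero absolutely continuous component in $(0,1)$;*
- *$\overline F$ is $C^\infty$ and not a polynomial on some subinterval of $(0,1)$;*
- *$X$ has a density.*

### 3.2. Number of arrivals

For $p_N$, the bound with $m=0$ cannot be improved. Let $\bar\tau=\infty$ and $1/\alpha>2+1/\beta$. Choose $\beta'\in(0,\beta)$ and $\eta>0$ with $(1+2\eta)/\beta'<1/\alpha-2$. There are arbitrarily large $t$ with $\rho(t)\le t^{-\beta'}$. For such $t$, put $n=\lfloor t^{2\beta'/(1+2\eta)}\rfloor$. Then

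$$\rho(t)\le n^{-1/2-\eta},\qquad t\le(2n)^{(1+2\eta)/(2\beta')}=o(\sqrt N/n),$$

so Prop. 2.2 applies. For deterministic service times of any length, all weights but at most one equal 0 or 1, and the same argument works if $X$ is discrete. Together with Prop. 3.1, this identifies the threshold.

**Proposition 3.2.** *Let $\bar\tau=\infty$. Then $p_N$ is regular if $\alpha>1/(2+1/\beta)$, and ragged along an infinite set of $n$ if $\alpha<1/(2+1/\beta)$. If $X$ is discrete, the same holds for $q_N$ with any deterministic service time.*

## 4. Asymptotics of $q_N(s)$: special case of piecewise polynomial $\overline F$

In this section $X$ is of one of two types.

- It takes exactly $r+1$ values $\lambda_0<\dots<\lambda_r$. We then put $y_l:=\lambda_l-\lambda_0$.
- It is lattice with $\bar\tau=\infty$. We then put $r=1$, and let $y_1$ be its maximal span.

In either case

$$\rho(t)\asymp\max_{1\le l\le r}\|ty_l\|.\tag{10}$$

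For the first type this is immediate from the definition of $\rho$. For the second, $\rho$ has period $1/y_1$, vanishes only on $\mathbb Z/y_1$, and is of order $|t|$ near 0.

We call $\overline F$ *piecewise polynomial* if there are points $0=x_0<\dots<x_P\le1$ such that $\overline F=0$ on $[x_P,1)$ and

$$\overline F(x)=\sum_{j=0}^{d_p}(j+1)\,g_{pj}\,x^j\quad\text{on }[x_{p-1},x_p),\qquad g_{pd_p}\neq0 .$$

Put

$$d:=\max_pd_p,\qquad\kappa:=\sum_{p=1}^P(d_p+1)^2=2\sum_{p,j}\big(j+\tfrac12\big).$$

Since $g_{10}=\overline F(0)>0$, we can define the ratios $\hat y_l:=y_l/y_1$ and $\hat g_{pj}:=g_{pj}/g_{10}$. "Almost all parameters" refers to Lebesgue measure on these ratios (omitting $\hat y_1=\hat g_{10}=1$), for given $r$ and degrees. Jumps at the $x_p$ are allowed, so the admissible ratios have positive measure. The exceptional sets below do not depend on $\alpha$, on the $x_p$, or on the probabilities with which $X$ takes its values.

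For a slot contained in the $p$th piece,

$$\omega_i=\sum_{j=0}^{d_p}g_{pj}n^{-j}e_j(i),\qquad e_j(i):=i^{j+1}-(i-1)^{j+1}.\tag{11}$$

Here $e_j$ is an integer polynomial of degree $j$, and $0\le e_j(i)\le(j+1)n^j$.

*Remark 2.* A heuristic count explains the role of $\kappa$. By (11), $W$ is essentially determined by the integers $\sum_ie_j(i)1\{X_i=\lambda_l\}$, summed over each piece. These fluctuate on the scale $n^{j+1/2}$, so $W$ has about $n^{r\kappa/2}$ typical values. A square exponent of this kind also appears in the enumeration of spectral-null codes [9]. The Poisson noise resolves about $\sigma/\sqrt N\asymp\sqrt{N/n}$ values. The two numbers agree when $1/\alpha=r\kappa+1$. ◇

### 4.1. Ragged range

At most $P$ slots contain one of the $x_p$ in their interior. By (10), (11) and Prop. 2.2, $q_N$ is therefore ragged along any infinite set of $n$ on which, for some $\eta>0$,

$$c\le t_n=o\big(n^{1/(2\alpha)-1}\big),\qquad\|t_ny_lg_{pj}n^{-j}\|\le Cn^{-j-1/2-\eta}\quad\text{for all }l,p,j.\tag{12}$$

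We find such $t_n$ by Dirichlet's box principle: given reals $\xi_v$ and positive integers $H_v$, there is an integer $1\le k\le\prod_vH_v$ with $\|k\xi_v\|\le1/H_v$ for all $v$.

Apply it to the numbers $\hat y_l\hat g_{pj}n^{-j}$ with $(l,p,j)\ne(1,1,0)$, taking $H_v=\lceil n^{j+1/2+\eta}\rceil$. Then $t_n=k/(y_1g_{10})$ satisfies the second condition in (12), and

$$c\le t_n\le Cn^{(r\kappa-1)/2+O(\eta)}.$$

If $1/\alpha>r\kappa+1$ and $\eta$ is small, the first condition holds as well.

A smaller frequency is available if $r=1$ and the $g_{pj}$ are rational, with common denominator $D$. Then $t_n=Dn^d/y_1$ satisfies (12) as soon as $1/\alpha>2d+2$. In the other direction, $\overline F$ has order $d$, so Prop. 3.1 applies with $m=d$. We obtain the following.

**Proposition 4.1.** *Let $X$ be of one of the two types above, and let $\overline F$ be piecewise polynomial.*

*(i) For all parameters, $q_N$ is ragged if $\alpha<1/(r\kappa+1)$.*

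*(ii) If $r=1$ and the $g_{pj}$ are rational, then $q_N$ is ragged for $\alpha<1/(2d+2)$ and regular for $\alpha>1/(2d+2)$.*

Part (i) and Prop. 3.1 together give a dichotomy.

**Proposition 4.2.** *Let $X$ be of one of the two types above, and let $\overline F$ be $C^\infty$ on $(0,1)$ except at finitely many points. Then $q_N$ is regular for every $\alpha\in(0,1)$ if and only if $\overline F$ is not piecewise polynomial.*

### 4.2. Regular range

To show that Prop. 4.1(i) is typically sharp, we first prove that $R_n(t)$ can be small only for a reason like (12). The next statement is an elementary $\ell^2$ analogue of the inverse theorems for polynomial sequences in [10].

**Proposition 4.3.** *There is a positive integer $D$, depending only on $d$, with the following property. Let $\Pi=\sum_{j\le d}\xi_je_j$ with real $\xi_j$, and let $I\subset\{1,\dots,n\}$ consist of at least $cn$ consecutive integers. If $\sum_{i\in I}\|\Pi(i)\|^2\le C\log^2n$ and $n$ is large, then*

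$$\|D\xi_j\|=O\big(n^{-j-1/2}\log^{2d+2}n\big),\qquad j=0,\dots,d,$$

*uniformly in $\Pi$ and $I$.*

*Proof.* Only $O(\log^2n)$ indices in $I$ have $\|\Pi(i)\|\ge2^{-d-1}$. So $I$ contains a stretch $i_0+1,\dots,i_0+L$ free of such indices, with $L\ge cn/\log^2n$.

On this stretch let $z_i$ be the integer nearest to $\Pi(i)$. The differences of $(z_i)$ of order $d+1$ are integers of modulus less than 1, so they vanish. Thus $z_i=Z(i)$ for a polynomial $Z$ of degree at most $d$. By Newton's interpolation formula, $d!\,Z$ has integer coefficients.

The polynomial $U:=\Pi-Z$ satisfies

$$\frac1L\sum_{h=1}^LU(i_0+h)^2=O(n^{-1}\log^4n).$$

As $L\to\infty$, the Gram matrix of $1,x,\dots,x^d$ under the uniform law on $\{1/L,2/L,\dots,1\}$ tends to the Hilbert matrix, which is positive definite. Hence $x\mapsto U(i_0+Lx)$ has coefficients $O(n^{-1/2}\log^2n)$. Since $n/L$ and $i_0/L$ are $O(\log^2n)$, the polynomial $x\mapsto U(nx)$ has coefficients $O(n^{-1/2}\log^{2d+2}n)$. So the coefficient of $x^j$ in $U$ is $O(n^{-j-1/2}\log^{2d+2}n)$.

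Finally, $x^j$ is a fixed rational combination of $e_0,\dots,e_j$. The coefficient of $e_j$ in $U$ therefore obeys the same bound, while the coefficient of $e_j$ in $Z$ lies in $\mathbb Z/D$ for a suitable $D$. ∎

Fix a small $\varepsilon\in(0,\frac12)$, and put $\psi_j:=n^{-j-1/2+\varepsilon}$. Suppose that $n$ is large and that $R_n(t)<\log^2n$ for some $t\in[t_0,T_N]$. By (10) and (11), Prop. 4.3 applies to $\xi_j=ty_lg_{pj}n^{-j}$, for each $l$ and $p$.

In particular, $Dty_1g_{10}$ is within $n^{-1/2+o(1)}$ of an integer $k$, and $k\ge1$ because $t\ge t_0$. Replacing $Dt$ by $k/(y_1g_{10})$ changes each $D\xi_j$ by at most $n^{-j-1/2+o(1)}$. We conclude that

$$1\le k\le n^{1/(2\alpha)-1+\varepsilon},\qquad\|k\hat y_l\hat g_{pj}n^{-j}\|\le\psi_j\quad\text{for all }l,p,j.\tag{13}$$

It remains to show that (13) rarely has a solution. The products $\hat y_l\hat g_{pj}$ are not independent parameters, so we fix $\hat y$ first. Let

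$$H(K,\psi):=\#\{1\le k\le K:\ \max_l\|k\hat y_l\|\le\psi\}.$$

The average of $H(K,\psi)$ over a unit cube of values of $\hat y$ is at most $K(2\psi)^{r-1}$. Therefore

$$\sum_{j,j'\ge0}\frac{H(2^j,2^{-j'})}{(1+j+j')^3\,2^j\,2^{-j'(r-1)}}$$

has a finite average. By monotonicity of $H$, almost every $\hat y$ thus satisfies

$$H(K,\psi)\le C(\hat y)\,K\psi^{r-1}\log^3(2K/\psi),\qquad K\ge1,\ 0<\psi\le1.\tag{14}$$

For $r=1$ this is trivial. Also, $H=0$ for $K<1$.

Fix such a $\hat y$, and restrict the ratios $\hat g_{pj}$ to $1/B\le|\hat g_{pj}|\le B$, with $B$ an arbitrary integer. We bound the measure of the set $\mathscr B_n$ of those $\hat g$ for which (13) is solvable.

- The conditions with $(p,j)=(1,0)$ do not involve $\hat g$. By (14), they leave at most $n^{1/(2\alpha)-1+\varepsilon+o(1)}\psi_0^{r-1}$ values of $k$.
- Fix $k$ and $(p,j)\ne(1,0)$. The number $z=k|\hat g_{pj}|n^{-j}$ must lie within $\psi_j$ of an integer $k'$ with $\max_l\|k'\hat y_l\|\le C\psi_j$. Since $z\ge n^{-j}/B>\psi_j$, we have $1\le k'\le2Bkn^{-j}$. The admissible $\hat g_{pj}$ therefore have measure at most
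$$\frac{4\psi_jn^j}{k}\,H(2Bkn^{-j},C\psi_j)\le\psi_j^r\,n^{o(1)}.$$

Multiplying these bounds gives

$$|\mathscr B_n|\le n^{1/(2\alpha)-1+\varepsilon+o(1)}\,\psi_0^{-1}\prod_{p,j}\psi_j^r\le n^{(1/\alpha-1-r\kappa)/2+O(\varepsilon)}.$$

If $1/\alpha<r\kappa+1$ and $\varepsilon$ is small, then $\sum_n|\mathscr B_n|/n<\infty$. For almost every $\hat g$, the integers $n$ with $\hat g\in\mathscr B_n$ then have a finite sum of reciprocals, and hence density zero. If $1/\alpha<r\kappa-1$, then even $\sum_n|\mathscr B_n|<\infty$, and there are only finitely many such $n$.

For all other large $n$, the hypothesis of Prop. 2.1 holds. Since $T_N$ decreases in $\alpha$, it suffices to discard the null sets belonging to rational $\alpha$ and integer $B$. We have proved the following.

**Proposition 4.4.** *In the setting of Prop. 4.1, the following hold for almost all parameters.*

*(i) If $\alpha>1/(r\kappa+1)$, then $q_N$ is regular along a set of $n$ of density one.*

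*(ii) If $\alpha\,(r\kappa-1)>1$, then $q_N$ is regular.*

### 4.3. Intermediate range

We now show that the exceptional $n$ in Prop. 4.4(i) do occur. Let $r=1$ and $d\ge1$, and choose a piece $p_0$ of degree $d$. Let $V$ be the set of pairs $(p,j)\ne(p_0,d)$. For $v=(p,j)\in V$ write

$$j_v:=j,\qquad\gamma_v:=\frac{g_{pj}}{g_{p_0d}},\qquad w_v:=j+\tfrac12,\qquad w:=\sum_{v\in V}w_v=\frac{\kappa-1}2-d .$$

For a positive integer $k$, the frequency $t_n=kn^d/(y_1|g_{p_0d}|)$ satisfies (12) if

$$k=o\big(n^{1/(2\alpha)-1-d}\big),\qquad\|kn^{d-j_v}\gamma_v\|\le Cn^{-w_v-\eta}\quad\text{for all }v\in V.\tag{15}$$

*Case I: $\kappa=4$.* There is a single linear piece, so $V$ has one element, with $j_v=0$. Whatever $\gamma_v$ is, Dirichlet's theorem provides infinitely many $n$ with $\|n\gamma_v\|\le1/n$. For these $n$, (15) holds with $k=1$ if $\alpha<\frac14$.

*Case II: $\kappa\ge5$.* Now $d\ge2$ or $P\ge2$. In both cases

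$$V\text{ contains at least two elements with }j_v<d.\tag{16}$$

In particular $w\ge1$. Suppose that $\alpha<1/(\kappa-1)$. We can then choose $\mu\ne1$ with

$$w-1<\mu<\frac1{2\alpha}-1-d.$$

We solve (15) by the second-moment method of metric number theory [11]. Let $\gamma$ be uniform on $[0,1]^V$, let $L$ be a large integer, and put $\chi_v:=L^{-w_v-\eta}$. For primes $k\in[L^\mu,2L^\mu]$ and $n\in[L,2L]$, define

$$E_{k,n}:=\{\|kn^{d-j_v}\gamma_v\|\le\chi_v\text{ for all }v\in V\}.$$

Each of these events has probability $\prod_v2\chi_v$. Let $Y$ be the number of them that occur. The two ranges are disjoint for large $L$, and contain $L^{\mu-o(1)}$ and $L^{1-o(1)}$ primes respectively.

Let $h,h'$ be positive integers. Given $h\gamma_v$ modulo 1, the variable $h'\gamma_v$ is uniform on $h/\gcd(h,h')$ equally spaced points of the circle. It therefore satisfies $\|h'\gamma_v\|\le\chi_v$ with conditional probability at most $2\chi_v+\gcd(h,h')/h$. With $h_v=kn^{d-j_v}$ and $h_v'=k'(n')^{d-j_v}$, it follows that

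$$\frac{\mathbb P(E_{k,n}\cap E_{k',n'})}{\mathbb P(E_{k,n})\,\mathbb P(E_{k',n'})}\le\prod_{v\in V}\Big(1+\frac{\gcd(h_v,h_v')}{h_v\chi_v}\Big).\tag{17}$$

The ratio $\mathbb EY^2/(\mathbb EY)^2$ is the average of the left-hand side over all pairs of events. There are four kinds of pairs.

- *$k\ne k'$ and $n\ne n'$.* All the gcds equal 1, and $h_v\chi_v\ge L^{\mu+d-j_v-w_v-\eta}$. Moreover
$$\mu+d-j_v-w_v>(w-w_v)+(d-j_v)-1\ge0,$$
because either $j_v<d$, or $w-w_v\ge1$ by (16). For small $\eta$, the product in (17) is thus $1+o(1)$.
- *$k=k'$ and $n\ne n'$.* These pairs form a fraction $L^{-\mu+o(1)}$ of the total, and $\gcd(h_v,h_v')/h_v\le L^{-(d-j_v)}$. By (16), $\sum_v(w_v-(d-j_v))^+\le w-1$. The product is therefore at most $CL^{w-1+|V|\eta}$.
- *$k\ne k'$ and $n=n'$.* The fraction is $L^{-1+o(1)}$, and $\gcd(h_v,h_v')/h_v\le L^{-\mu}$. Since $\sum_v(w_v-\mu)^+\le(w-\mu)^+$, the product is at most $CL^{(w-\mu)^++|V|\eta}$.
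- *$k=k'$ and $n=n'$.* The fraction is $L^{-1-\mu+o(1)}$, and the product is at most $CL^{w+|V|\eta}$.

As $\mu>w-1$, the last three kinds contribute $o(1)$ when $\eta$ is small. Hence

$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\to1.$$

Almost every $\gamma$ thus has $Y>0$ for infinitely many $L$. For such $\gamma$, (15) is solvable for infinitely many $n$, with $k\le2n^\mu$.

By periodicity the conclusion extends to almost every $\gamma\in\mathbb R^V$. Null sets of $\gamma$ correspond to null sets of $\hat g$. It again suffices to treat rational $\alpha$, since (15) only becomes weaker as $\alpha$ decreases.

The matching regularity statements are Prop. 3.1 in Case I and Prop. 4.4(ii) in Case II. This gives our last result.

**Proposition 4.5.** *Let $X$ be lattice with $\bar\tau=\infty$, and let $\overline F$ be piecewise polynomial with $d\ge1$. Put $\alpha^\star:=1/\max\{\kappa-1,4\}$. For almost all parameters:*

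- *if $\alpha>\alpha^\star$, then $q_N$ is regular;*
- *if $1/(\kappa+1)<\alpha<\alpha^\star$, then $q_N$ is regular along a set of $n$ of density one, and ragged along an infinite set of $n$;*
- *if $\alpha<1/(\kappa+1)$, then $q_N$ is ragged.*

*If $\kappa=4$, then for all parameters $q_N$ is regular when $\alpha>\frac14$, and ragged along an infinite set when $\alpha<\frac14$.*

*Remark 3.* Let $X$ take the values $0$, $1$ and $\sqrt2$, so that it is non-lattice. By Prop. 4.1(i) with $r=2$ and $\kappa=1$, $p_N$ is ragged for every $\alpha<\frac13$. The expression in [12, Remark 4] then overestimates $p_N$ by an unbounded factor at all but a vanishing fraction of the levels. By Prop. 3.1 and (4), that expression is valid whenever $1/(2+1/\beta)<\alpha<\frac12$. In particular it is valid for all $\alpha<\frac12$ if $X$ has a density. The tail asymptotics of [12, Prop. 2.2] are not affected. ◇

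## 5. Implications for staffing

The Poisson and two-valued rates used in [12, Section 5.2] are both lattice with $\bar\tau=\infty$. Table 1 lists the resulting thresholds. Above the first threshold, returns diminish on $NJ$ for all large $n$; below it, they fail to do so infinitely often. Above the second, they diminish for a set of $n$ of density one; below it, they fail to do so for all large $n$.

| Service-time distribution | All large $n$ | Density one |
|---|:-:|:-:|
| Deterministic | 1/2 | 1/2 |
| Uniform on $[0,c]$, $c$ rational | 1/4 | 1/4 |
| Uniform on $[0,c]$, almost every $c$ | 1/4 | 1/5 |
| Triangular within $[0,1]$, rational parameters | 1/6 | 1/6 |
| Density linear on $[0,1]$, almost all coefficients | 1/8 | 1/10 |
| Exponential, Erlang, lognormal, Pareto(2) | 0 | 0 |

*Table 1. Critical values of $\alpha$ for Poisson or two-valued rates.*

Raggedness is visible at moderate sizes. Take the bursty rates of [12], with $\mathbb P(X=1)=\frac34$ and $\mathbb P(X=5)=\frac14$. Let $N=1000$ and $n=10$, and let all service times equal 1. Then $S_N=\mathrm{Pois}(1000+400B)$, where $B$ is binomial with parameters $10$ and $\frac14$, so the mean load is 2000. Stirling's formula gives

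$$q_N(2800)\approx1.1\cdot10^{-6},\qquad q_N(3000)\approx4.3\cdot10^{-4}.$$

Server 3001 is therefore worth about 390 times as much as server 2801. A rule that stops at the first unprofitable server can stop far too early.

## 6. Conclusion

We studied whether additional servers have diminishing returns in an infinite-server queue with slowly resampled arrival rates. At the levels considered, they do for $\alpha>\frac12$. For lattice rates with all exponential moments finite, deterministic service has the largest threshold, $\frac12$. Among service-time distributions with an absolutely continuous component in $(0,1)$, the uniform distribution attains the largest, $\frac14$. For such rates and piecewise smooth $\overline F$, the threshold is positive exactly when $\overline F$ is piecewise polynomial. This complements the finding of [12] that deterministic service required the most servers among the distributions compared there.

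We have not treated the critical values of $\alpha$ themselves. For $r\ge2$ and $d\ge1$, we do not know whether the bound in Prop. 4.4(ii) is sharp. Finally, our results concern the infinite-server proxy, and it remains open how much of the raggedness survives in a queue with finitely many servers.

## References

[1] J. Angst and G. Poly (2017). A weak Cramér condition and application to Edgeworth expansions. *Electronic Journal of Probability* 22.

[2] D. E. Barton (1957). The modality of Neyman's contagious distribution of type A. *Trabajos de Estadística* 8.

[3] S. G. Bobkov (2018). Central limit theorem and Diophantine approximations. *Journal of Theoretical Probability* 31.

[4] S. G. Bobkov and A. Marsiglietti (2019). Local limit theorems for smoothed Bernoulli and other convolutions. arXiv:1901.02984.

[5] E. Breuillard (2005). Distributions diophantiennes et théorème limite local sur $\mathbb R^d$. *Probability Theory and Related Fields* 132.

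[6] N. A. Cook and H. H. Nguyen (2021). Universality of the minimum modulus for random trigonometric polynomials. *Discrete Analysis*.

[7] D. Dolgopyat and K. Fernando (2023). An error term in the central limit theorem for sums of discrete random variables. *International Mathematics Research Notices*.

[8] M. E. Dyer and L. G. Proll (1977). On the validity of marginal analysis for allocating servers in M/M/c queues. *Management Science* 23.

[9] G. Freiman and S. Litsyn (1999). Asymptotically exact bounds on the size of high-order spectral-null codes. *IEEE Transactions on Information Theory* 45.

[10] B. Green and T. Tao (2012). The quantitative behaviour of polynomial orbits on nilmanifolds. *Annals of Mathematics* 175.

[11] G. Harman (1998). *Metric Number Theory*. Clarendon Press.

[12] M. Heemskerk, J. Kuhn and M. Mandjes (2017). Rare-event analysis of mixed Poisson random variables, and applications in staffing. arXiv:1703.01797.

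[13] M. Heemskerk, J. van Leeuwaarden and M. Mandjes (2016). Scaling limits for infinite-server systems in a random environment. arXiv:1602.00499.

[14] M. Heemskerk and M. Mandjes (2018). Exact asymptotics for a multi-timescale model, with applications in modeling overdispersed customer streams. arXiv:1801.02999.

[15] M. Heemskerk and M. Mandjes (2019). Exact asymptotics in an infinite-server system with overdispersed input. arXiv:1909.10263.

[16] P. Holgate (1970). The modality of some compound Poisson distributions. *Biometrika* 57.

[17] E. J. Messerli (1972). Proof of a convexity property of the Erlang B formula. *Bell System Technical Journal* 51.
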